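\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\white}{\mathcal{W}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\msnorm}[1]{\|#1\|_{L_2(\Omega;L_2(\cD))}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Strong convergence of the rational SPDE approach]
{A short proof of strong convergence for the rational SPDE approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rational SPDE approach of Bolin and Kirchner approximates the Gaussian
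random field solving $L^\beta u=\white$ by finite elements and a best rational
approximation of a power function. Its mean-square error bound was derived from
error estimates for individual eigenpairs and from Stahl's theorem.

We give a short proof which needs neither. The finite element error follows, for
all $\beta>d/4$ at once, from the textbook estimate for $L^{-1}$ and Parseval's
identity. The rational error follows from one contour integral. The argument
also removes a factor $h^{-d/2}$ from the bound. For the single exponent
$\beta=1+d/4$ we show that the original statement is false by a factor
$\sqrt{\log(1/h)}$, and we prove its sharp replacement.
\end{abstract}

\maketitle

\section{Introduction}

Many Gaussian random fields in spatial statistics are specified through a
stochastic partial differential equation (SPDE)
\begin{equation}\label{e:spde}
  L^\beta u=\white\quad\text{in }\cD\subset\bbR^d,
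\end{equation}
with a second-order elliptic operator $L$ and white noise $\white$. For
$2\beta\in\bbN$, finite elements turn such a model into one with sparse matrices
\citep{lindgren11}. \citet{BK} reached every $\beta>d/4$ by adding a rational
approximation of degree $m$ to a discretization of mesh width $h$. Their main
result, Theorem~3.3, states that the resulting field $u_{h,m}^R$ satisfies, for
small $h$,
\begin{equation}\label{e:original}
\begin{split}
  \msnorm{u-u_{h,m}^R}
  \le C\Bigl(&h^{\min\{2\beta-d/2,\,2\}}\\
  &+\mathbf{1}_{\beta\notin\bbN}\,h^{\min\{2(\beta-1),\,0\}-d/2}
  e^{-2\pi\sqrt{|\beta-m_\beta|m}}\Bigr),
\end{split}
\end{equation}
where $m_\beta:=\max\{1,\lfloor\beta\rfloor\}$ and $C$ does not depend on $h$ or
$m$.

The aim of this work is a simple and self-contained proof. It has two parts.
(i)~We expand the finite element error in the continuous and the discrete
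eigenbasis simultaneously, and charge each term to the smaller of its two
eigenvalues. This reduces the fractional problem to the error of the ordinary
Galerkin method for $Lv=g$. (ii)~We show with the residue theorem that one
explicit series of partial fractions stays within a constant of $x^\alpha$ on
all of $[0,\infty)$. Truncating and rescaling it gives the rate
$e^{-2\pi\sqrt{\alpha m}}$. No error estimate for eigenpairs, fractional powers
or rational approximants is quoted.

For $\beta\ne1+d/4$ we obtain \eqref{e:original} in a stronger form, without the
factor $h^{-d/2}$ in the second term. For $\beta=1+d/4$ our first term is
$h^2\sqrt{\log(e/h)}$ instead of $h^2$. This correction is unavoidable: a
matching lower bound shows that \eqref{e:original} is false at that exponent.

Earlier arguments, and what we borrow from them, are described in
\S\ref{sec:earlier}. The setting and the results are in \S\ref{sec:results},
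followed by a discussion in \S\ref{sec:discussion}. Appendix~\ref{app:upper}
contains the entire proof of the error bound, and Appendix~\ref{app:lower} the
lower bound.

\section{The error analysis until now}\label{sec:earlier}

The proof of \eqref{e:original} by \citet{BK} delegates both of its main steps.
The finite element rate comes from Lemmata~3.1 and~3.2 of \citet{BKK}, which
compare the $j$th eigenpair of $L$ with the $j$th discrete one. They require
eigenvalue and eigenfunction error bounds that are uniform in $j$, a delicate
hypothesis when eigenvalues are multiple or clustered. They were formulated for
$\beta<1$, and one of the sums in their proof becomes harmonic at $\beta=1+d/4$.
Logarithms at such borderline exponents appear in the upper bounds of
\citet{LP}.

A second line of work avoids eigenfunction estimates by writing $L^{-\beta}$ as
an integral of resolvents and estimating these in fractional Sobolev scales
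\citep{BP,CK,BGL}. The strong rates of \citet{CK} cover more norms and less
regular operators, but lose an arbitrarily small power of $h$. For sinc
quadrature on surfaces, \citet{BGL} showed that the quadrature error needs no
mesh-dependent factor. Our replacement for both approaches is
Lemma~\ref{lem:powers}. The expansion in two eigenbases behind it is a classical
device of perturbation theory; see \citet{HW}, the Hilbert--Schmidt Lipschitz
estimate of \citet{Kittaneh}, and its use together with operator norm bounds by
\citet{Giulini}. We have not seen it applied to the finite element error
for~\eqref{e:spde}.

The rational rate in \eqref{e:original} is taken from \citet{Stahl}, who found
the exact asymptotics of the best approximation error for $x^\alpha$ by a long
potential-theoretic argument. Only the upper bound is needed. \citet{HHT}
proposed to attain it with poles at $-\exp(2\pi(\sqrt k-\sqrt n)/\sqrt\alpha)$,
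$k\le n$, and a polynomial of degree $\cO(\sqrt n)$. They analyzed $\alpha=1/2$
by contour integration, subject to a conjectured estimate. \citet{XYW} proved
the general case by Poisson summation, and \citet{XZ} give an exact asymptotic
for a shifted variant. We use the construction of \citet{HHT}, and the residue
method for quadrature errors is classical \citep{TW}. Our contribution to this
part is only the short verification: by truncating and rescaling last, we are
left with a single estimate in which the degree does not occur.

\section{Strong convergence of the rational approximation}\label{sec:results}

In \S\ref{subsec:cont}--\S\ref{subsec:rat} we recall the setting of \citet{BK}
and state one estimate for each source of error. These are combined in
\S\ref{subsec:main}. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner
product and norm of $L_2(\cD)$, and use $\|\cdot\|$ also for the operator norm.
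Constants hidden in $\lesssim$ and $\eqsim$ do not depend on $h$, $m$ or
summation indices.

\subsection{The continuous problem}\label{subsec:cont}

Let $\cD\subset\bbR^d$, $d\in\{1,2,3\}$, be a bounded open convex polytope. Let
$V=H_0^1(\cD)$ (Dirichlet case) or $V=H^1(\cD)$ (Neumann case), and let $L$ be
the self-adjoint operator associated with the form
\[
  a_L(v,w):=(\mathbf H\nabla v,\nabla w)+(\kappa^2v,w),\qquad v,w\in V.
\]
The assumptions on the coefficients are:
\begin{enumerate}
\item[I.] $\mathbf H\colon\overline\cD\to\bbR^{d\times d}$ is Lipschitz,
  symmetric and uniformly positive definite;
\item[II.] $\kappa\in L_\infty(\cD)$, with $\operatorname{ess\,inf}\kappa>0$ in
  the Neumann case.
\end{enumerate}
Then $L$ has an orthonormal eigenbasis $\{e_j\}$ with eigenvalues
$0<\lambda_1\le\lambda_2\le\cdots$, and by Weyl's law
\citep[Thm.~6.3.1]{Davies}
\begin{equation}\label{e:weyl}
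  \lambda_j\eqsim j^{2/d}.
\end{equation}
As in \citet{BK}, we use the elliptic regularity estimate
$\|L^{-1}g\|_{H^2(\cD)}\lesssim\|g\|$ for convex domains
\citep[\S3.2.1]{Grisvard}.

White noise is a centered Gaussian family $\{\white(g):g\in L_2(\cD)\}$ with
$\bbE[\white(g)\white(g')]=(g,g')$. For a Hilbert--Schmidt operator $S$, the
field $S\white:=\sum_j\white(e_j)Se_j$ does not depend on the orthonormal basis
used, and
\begin{equation}\label{e:isometry}
  \msnorm{S\white}^2=\bbE\|S\white\|^2=\sum_j\|Se_j\|^2=\|S\|_{\HS}^2.
\end{equation}
For $\beta>d/4$ the operator $L^{-\beta}$ is Hilbert--Schmidt by \eqref{e:weyl},
and the solution of \eqref{e:spde} is $u:=L^{-\beta}\white$.

\subsection{The finite element approximation}\label{subsec:fem}

Let $(\cT_h)_{h\in(0,1)}$ be quasi-uniform triangulations of $\overline\cD$:
each simplex of $\cT_h$ has diameter at most $h$ and contains a ball of radius
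$\gtrsim h$. Let $V_h\subset V$ be the space of continuous piecewise linear
functions, of dimension $n_h\ge1$, and let $\Pi_h$ be the $L_2(\cD)$-orthogonal
projection onto it. Define $L_h\colon V_h\to V_h$ by $(L_hv,w)=a_L(v,w)$ for
$v,w\in V_h$. Its eigenvalues, in nondecreasing order, are $\lambda_{j,h}$, with
orthonormal eigenvectors $e_{j,h}$.

We need three textbook facts \citep[see, e.g.,][]{BS}:
\begin{equation}\label{e:facts}
  \lambda_{j,h}\ge\lambda_j,\qquad
  \lambda_{n_h,h}\lesssim h^{-2},\qquad
  \|L^{-1}-L_h^{-1}\Pi_h\|\lesssim h^2.
\end{equation}
The first is the min--max principle, and the second is the inverse inequality
$\|\nabla v\|\lesssim h^{-1}\|v\|$ on $V_h$. For the third, put $v=L^{-1}g$ and
$v_h=L_h^{-1}\Pi_hg$. Galerkin orthogonality and nodal interpolation give
\[
  0\le(g,v-v_h)=\min_{w\in V_h}a_L(v-w,v-w)
  \lesssim h^2\|v\|_{H^2(\cD)}^2\lesssim h^2\|g\|^2,
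\]
which suffices because $L^{-1}-L_h^{-1}\Pi_h$ is self-adjoint.

The white noise in $V_h$ and the finite element solution are
\[
  \white_h:=\Pi_h\white=\sum_{j=1}^{n_h}\white(e_{j,h})\,e_{j,h},
  \qquad u_h:=L_h^{-\beta}\white_h;
\]
see also Remark~\ref{rem:coupling}. The rate of convergence is
\[
  \varepsilon_\beta(h):=
  \begin{cases}
    h^{\min\{2\beta-d/2,\,2\}}, & \beta\ne1+d/4,\\
    h^2\sqrt{\log(e/h)}, & \beta=1+d/4.
  \end{cases}
\]

\begin{proposition}\label{prop:fem}
If $\beta>d/4$, then $\msnorm{u-u_h}\lesssim\varepsilon_\beta(h)$.
\end{proposition}

\subsection{The rational step}\label{subsec:rat}

A function is of \emph{type $(m,n)$} on an interval if it is a quotient
$q_1/q_2$ of real polynomials with $\deg q_1\le m$ and $\deg q_2\le n$, where
$q_2$ has no zero in the interval. Given $m\in\bbN$, let $\hat r_h=q_1/q_2$ be a
best uniform approximation of type $(m,m+1)$ to
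\[
  \hat f(x):=x^{\beta-m_\beta}\quad\text{on}\quad
  J_h:=[\lambda_{n_h,h}^{-1},\lambda_{1,h}^{-1}].
\]
The rational SPDE approximation is
\begin{equation}\label{e:uR}
  u_{h,m}^R:=\hat r_h(L_h^{-1})\,L_h^{-m_\beta}\white_h.
\end{equation}
Equivalently, it solves $P_{\ell,h}u_{h,m}^R=P_{r,h}\white_h$, where
$P_{\ell,h}:=L_h^{m+m_\beta}q_2(L_h^{-1})$ and $P_{r,h}:=L_h^mq_1(L_h^{-1})$ are
polynomials in $L_h$. Since $\hat r_h$ is optimal, it is enough to exhibit one
good competitor. The following known bound supplies it, and we prove it directly
in \S\ref{app:rat}.

\begin{proposition}\label{prop:rat}
Let $0<\alpha<1$. For every $m\in\bbN$ there is a function $\rho_m$ of type
$(m,m)$ on $[0,1]$ such that
$\sup_{0\le x\le1}|x^\alpha-\rho_m(x)|\lesssim e^{-2\pi\sqrt{\alpha m}}$.
\end{proposition}

\subsection{The error bound and its sharpness}\label{subsec:main}

The two propositions lead to the main result. All three are proved in
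Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
In the setting of \S\ref{subsec:cont}--\S\ref{subsec:rat}, let $\beta>d/4$.
There is a constant $C$ such that, for all $h\in(0,1)$ and $m\in\bbN$,
\[
  \msnorm{u-u_{h,m}^R}\le C\Bigl(\varepsilon_\beta(h)
  +\mathbf{1}_{\beta\notin\bbN}\,h^{\min\{2(\beta-1),\,0\}}
  e^{-2\pi\sqrt{|\beta-m_\beta|m}}\Bigr).
\]
In particular, \eqref{e:original} holds whenever $\beta\ne1+d/4$.
\end{theorem}

No approximation with values in $V_h$ can improve the first term, as we show in
Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $L=\kappa^2-\Delta$ with constant $\kappa>0$, and let $\beta>d/4$. For
sufficiently small $h$, every $V_h$-valued random variable $v_h$ satisfies
$\msnorm{u-v_h}\ge c\,\varepsilon_\beta(h)$, where $c>0$ does not depend on $h$
or $v_h$. Consequently, \eqref{e:original} is false for $\beta=1+d/4$.
\end{proposition}

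\begin{remark}\label{rem:calibrate}
The total error is of order $\varepsilon_\beta(h)$ as soon as
\[
  e^{-2\pi\sqrt{|\beta-m_\beta|m}}\lesssim h^{\min\{2\max\{\beta,1\}-d/2,\,2\}}.
\]
For $d=2$ and $\beta<1$, this asymptotically asks for a quarter of the degree
suggested in Remark~3.4 of \citet{BK}.
\end{remark}

\begin{remark}\label{rem:coupling}
A strong error depends on the joint law of $\white$ and $\white_h$, whereas
\citet{BK} specify only the law of $\white_h$. We have chosen the projection
of~$\white$. \citet{BKK} use
$\widetilde\white_h:=\sum_{j\le n_h}\white(e_j)e_{j,h}$ and assume
$\|e_j-e_{j,h}\|\lesssim h^2\lambda_j$. Under that assumption,
Theorem~\ref{thm:main} holds for their choice as well. Indeed,
\[
  \bbE\|L_h^{-\beta}(\white_h-\widetilde\white_h)\|^2
  =\sum_{j\le n_h}\lambda_{j,h}^{-2\beta}\|e_j-e_{j,h}\|^2
  \lesssim\sum_j\lambda_j^{-2\beta}\min\{1,h^2\lambda_j\}^2,
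\]
which is $\lesssim\varepsilon_\beta(h)^2$ by the computation in
\S\ref{app:fem}, and the size of the rational error depends only on the law of
the discrete noise. Proposition~\ref{prop:lower} applies to every joint law.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have derived the strong error of the rational SPDE approach from
\eqref{e:weyl} and \eqref{e:facts} alone, and these facts concern only the
deterministic, non-fractional problem. The proof therefore carries over to any
conforming discretization that satisfies them. A reader who is content to quote
Stahl's theorem, as in the original proof, can skip \S\ref{app:rat}. What
remains is one lemma of linear algebra and the summation of powers of $j$.

Like \eqref{e:original}, our bound is for exact mass matrices and the best
approximation on~$J_h$. Implementations use mass lumping, whose effect on the
covariance function is analyzed by \citet{ABS}. Lemma~\ref{lem:powers} does not
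use Galerkin orthogonality, so it may be useful for such perturbed
discretizations too.

\appendix

\section{Proof of the error bound}\label{app:upper}

\subsection{The finite element error}\label{app:fem}

The following lemma passes from the operator norm of $A-B$ to the
Hilbert--Schmidt norm of $A^\beta-B^\beta$.

\begin{lemma}\label{lem:powers}
Let $A,B$ be compact, self-adjoint, nonnegative operators on $L_2(\cD)$ with
$\|A-B\|\le\delta$, and let $\beta>0$. Then
\[
  \|A^\beta-B^\beta\|_{\HS}^2
  \le\max\{1,\beta\}^2\sum_t t^{2\beta}\min\{1,\delta/t\}^2,
\]
where $t$ runs through the positive eigenvalues of $A$ and those of $B$, with
multiplicity.
\end{lemma}

\begin{proof}
Choose orthonormal bases with $A\phi_j=\mu_j\phi_j$ and $B\psi_k=\nu_k\psi_k$,
and put $w_{jk}:=(\phi_j,\psi_k)^2$. Since
$((A^\beta-B^\beta)\phi_j,\psi_k)=(\mu_j^\beta-\nu_k^\beta)(\phi_j,\psi_k)$,
Parseval's identity gives
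\begin{gather}
  \|A^\beta-B^\beta\|_{\HS}^2=\sum_{j,k}(\mu_j^\beta-\nu_k^\beta)^2w_{jk},
  \label{e:double}\\
  \sum_kw_{jk}=1,\qquad
  \sum_k(\mu_j-\nu_k)^2w_{jk}=\|(A-B)\phi_j\|^2\le\delta^2.\label{e:row}
\end{gather}
With $c:=\max\{1,\beta\}$ we have $0\le1-y^\beta\le c(1-y)$ for $y\in[0,1]$.
Hence, for each $j$ with $\mu_j>0$, \eqref{e:row} yields
\[
  \sum_{k:\,\nu_k<\mu_j}(\mu_j^\beta-\nu_k^\beta)^2w_{jk}
  \le c^2\mu_j^{2\beta}\sum_{k:\,\nu_k<\mu_j}
  \Bigl(1-\frac{\nu_k}{\mu_j}\Bigr)^2w_{jk}
  \le c^2\mu_j^{2\beta}\min\{1,\delta/\mu_j\}^2.
\]
Summing over $j$ bounds the terms of \eqref{e:double} with $\nu_k<\mu_j$.
Exchanging $A$ and $B$ bounds those with $\mu_j<\nu_k$, and the others vanish.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fem}]
Take $A=L^{-1}$ and $B=L_h^{-1}\Pi_h$. Then $u-u_h=(A^\beta-B^\beta)\white$, and
the lemma applies with $\delta\lesssim h^2$ by \eqref{e:facts}. Let
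$\theta:=\min\{\beta,1\}$. An eigenvalue $t=1/\lambda$ contributes at most a
constant times
\[
  \lambda^{-2\beta}\min\{1,h^2\lambda\}^2
  \le\lambda^{-2\beta}\min\{1,h^2\lambda\}^{2\theta}
  =\min\bigl\{\lambda^{-2\beta},\,h^{4\theta}\lambda^{-2(\beta-\theta)}\bigr\}.
\]
The right-hand side is nonincreasing in $\lambda$, and
$\lambda_{j,h}\ge\lambda_j\gtrsim j^{2/d}$. Thus, by \eqref{e:isometry},
\[
  \bbE\|u-u_h\|^2\lesssim
  h^{4\theta}\sum_{j\le h^{-d}}j^{-4(\beta-\theta)/d}
  +\sum_{j>h^{-d}}j^{-4\beta/d}.
\]
The second term is $\lesssim h^{4\beta-d}$ because $\beta>d/4$. The first is of
order $h^{4\beta-d}$, $h^4\log(e/h)$ or $h^4$ according as $\beta$ is less than,
equal to or greater than $1+d/4$. In each case the total is
$\lesssim\varepsilon_\beta(h)^2$.
\end{proof}

\subsection{Rational approximation of $x^\alpha$}\label{app:rat}

Fix $\alpha\in(0,1)$ and define, for $x\ge0$,
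\[
  G(x):=\sum_{k=1}^\infty c_k\,\frac{x}{x+t_k},
  \qquad t_k:=e^{2\pi\sqrt{k/\alpha}},
  \qquad c_k:=\frac{\sin(\pi\alpha)}{\sqrt{\alpha k}}\,t_k^\alpha.
\]
The series converges since $\sum_kc_k/t_k<\infty$. It is a quadrature, with
nodes $s_k:=\log t_k$, of Euler's integral
\begin{equation}\label{e:euler}
  x^\alpha=\frac{\sin(\pi\alpha)}{\pi}\int_{-\infty}^\infty F(s)\,\rd s,
  \qquad F(s):=\frac{x\,e^{\alpha s}}{x+e^s}.
\end{equation}

\begin{lemma}\label{lem:G}
The function $G(x)-x^\alpha$ is bounded on $[0,\infty)$.
\end{lemma}

\begin{proof}
Both $G$ and $x^\alpha$ are nonnegative and increasing, so we may assume
$x\ge6$. All $\cO$-terms below are uniform in such $x$. Let
\[
  K(s):=\bigl(1-e^{-i\alpha s^2/(2\pi)}\bigr)^{-1}.
\]
At $s=\sigma+i\tau$ the exponential has modulus $e^{\alpha\sigma\tau/\pi}$.
Therefore
\begin{equation}\label{e:K}
  |K(\sigma+i\tau)|+|K(\sigma-i\tau)-1|
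  \le\frac{2}{e^{\alpha\sigma\tau/\pi}-1},\qquad\sigma,\tau>0.
\end{equation}
We evaluate in two ways the counterclockwise integral $I$ of $FK$ around the
half-strip $\{\operatorname{Re}s>1,\ |\operatorname{Im}s|<2\pi\}$.

\emph{Along the boundary.} On the vertical side, $K$ is continuous and
$|F|\le ex/(x-e)\le2e$, so this side contributes $\cO(1)$. For real $\sigma$ we
have $F(\sigma\pm2\pi i)=e^{\pm2\pi i\alpha}F(\sigma)$ and
$0<F(\sigma)\le e^{\alpha\sigma}$. By \eqref{e:K}, $K=\cO(e^{-2\alpha\sigma})$
on the upper side and $K=1+\cO(e^{-2\alpha\sigma})$ on the lower side. Since
also $\int_{-\infty}^1F(\sigma)\,\rd\sigma=\cO(1)$, \eqref{e:euler} gives
\[
  I=e^{-2\pi i\alpha}\int_1^\infty F(\sigma)\,\rd\sigma+\cO(1)
   =\frac{\pi}{\sin(\pi\alpha)}\,e^{-2\pi i\alpha}x^\alpha+\cO(1).
\]

\emph{By residues.} Close the half-strip with the arcs
$\operatorname{Re}(s^2)=4\pi^2(N+\frac12)/\alpha$, $N\in\bbN$. Their
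contribution vanishes as $N\to\infty$: they have bounded length, $0<K<1$ on
them, and $F\to0$ uniformly because $\alpha<1$. The poles of $K$ in the
half-strip are the nodes~$s_k$. They are simple, with
$2\pi i\operatorname{Res}_{s_k}K=2\pi^2/(\alpha s_k)=\pi/\sqrt{\alpha k}$. The
poles of $F$ there are $z_\pm:=\log x\pm i\pi$. They are simple, with residues
$-e^{\pm i\pi\alpha}x^\alpha$. By \eqref{e:K}, $K(z_+)=\cO(x^{-\alpha})$ and
$K(z_-)=1+\cO(x^{-\alpha})$. Hence
\[
  I=\frac{\pi}{\sin(\pi\alpha)}\,G(x)-2\pi i\,e^{-i\pi\alpha}x^\alpha+\cO(1).
\]
As $e^{-2\pi i\alpha}+2i\sin(\pi\alpha)e^{-i\pi\alpha}=1$, comparing the two
expressions gives $G(x)=x^\alpha+\cO(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rat}]
Put $p:=\lceil2\pi\sqrt{\alpha m}\,\rceil$ and $n:=m-p$. For the finitely many
$m$ with $n<1$, take $\rho_m=0$. Otherwise, keep the first $n$ terms of $G$ and
replace the others by their Taylor polynomials of degree $p$:
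\[
  R(x):=\sum_{k\le n}c_k\,\frac{x}{x+t_k}
  +\sum_{k>n}c_k\,\frac{x}{x+t_k}\Bigl(1-\Bigl(-\frac{x}{t_k}\Bigr)^p\Bigr).
\]
The second sum is the polynomial
$-\sum_{l=1}^p(-x)^l\sum_{k>n}c_kt_k^{-l}$, so $R$ is of type $(m,m)$ on
$[0,\infty)$. Let $X:=t_n/e$, and note that
$X^\alpha=e^{2\pi\sqrt{\alpha n}-\alpha}\le e^p$. For $0\le x\le X$,
Lemma~\ref{lem:G} gives
\[
  |R(x)-x^\alpha|\le e^{-p}G(x)+|G(x)-x^\alpha|
  \lesssim e^{-p}X^\alpha+1\le2.
\]
Thus $\rho_m(x):=X^{-\alpha}R(Xx)$ approximates $x^\alpha$ on $[0,1]$ with error
$\lesssim X^{-\alpha}\lesssim e^{-2\pi\sqrt{\alpha n}}$. Finally,
$\sqrt m-\sqrt n\le p/\sqrt m\le2\pi+1$.
\end{proof}

\subsection{The total error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Proposition~\ref{prop:fem}, only $u_h-u_{h,m}^R$ is left. Let
$E:=\sup_{J_h}|\hat f-\hat r_h|$. By \eqref{e:uR}, this difference equals
$(\hat f-\hat r_h)(L_h^{-1})L_h^{-m_\beta}\white_h$, so
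\[
  \bbE\|u_h-u_{h,m}^R\|^2\le E^2\sum_{j\le n_h}\lambda_{j,h}^{-2m_\beta}
  \lesssim E^2\sum_{j\ge1}j^{-4m_\beta/d}\lesssim E^2,
\]
because $4m_\beta/d\ge4/3$. If $\beta\in\bbN$, then $\hat f=1$ and $E=0$.
Otherwise $\alpha:=|\beta-m_\beta|$ lies in $(0,1)$, and we take $\rho_m$ from
Proposition~\ref{prop:rat}.

If $\beta>1$, then $\hat f(x)=x^\alpha$, and $\lambda_1x\in(0,1]$ on $J_h$. The
competitor $\lambda_1^{-\alpha}\rho_m(\lambda_1x)$ shows that
$E\lesssim e^{-2\pi\sqrt{\alpha m}}$.

If $\beta<1$, then $\hat f(x)=x^{-\alpha}$ with $\alpha=1-\beta$. With
$\Lambda:=\lambda_{n_h,h}$ we have $1/(\Lambda x)\in(0,1]$ on $J_h$. The
competitor $\Lambda^\alpha\rho_m(1/(\Lambda x))$ is again of type $(m,m)$
on~$J_h$, and \eqref{e:facts} gives
\[
  E\lesssim\Lambda^\alpha e^{-2\pi\sqrt{\alpha m}}
  \lesssim h^{2(\beta-1)}e^{-2\pi\sqrt{\alpha m}}.\qedhere
\]
\end{proof}

\section{The lower bound}\label{app:lower}

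This appendix is not needed for Theorem~\ref{thm:main}. It uses the bubble
function technique of a posteriori error analysis \citep{Verfurth}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We have $-\Delta e_j=\omega_je_j$ with $\omega_j:=\lambda_j-\kappa^2$, and by
\eqref{e:weyl} there is $j_0$ such that $\omega_j\eqsim j^{2/d}$ for $j\ge j_0$.
Fix $j$ with $j_0\le j\le h^{-d}$, so that $h^2\omega_j\lesssim1$. Put
$v:=\Pi_he_j$ and $\eta_j:=\|e_j-v\|$.

On each simplex $T\in\cT_h$ define $\phi:=b_T^2v$, where $b_T$ is the product of
the barycentric coordinates of $T$. Both $\phi$ and $\nabla\phi$ vanish on
$\partial T$, so $\phi\in H_0^2(\cD)$. Mapping to a reference simplex and using
the equivalence of norms on the affine functions, we find
\[
  \|v\|^2\lesssim(v,\phi),\qquad\|\phi\|\le\|v\|,\qquad
  \|\Delta\phi\|\lesssim h^{-2}\|v\|.
\]
Since $\Delta v=0$ on each $T$, integration by parts gives
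$\omega_j(e_j,\phi)=-(e_j-v,\Delta\phi)$. Therefore
\[
  \|v\|^2\lesssim(e_j,\phi)-(e_j-v,\phi)
  \lesssim\Bigl(\frac1{h^2\omega_j}+1\Bigr)\eta_j\|v\|.
\]
It follows that $1\le\|v\|+\eta_j\lesssim\eta_j/(h^2\omega_j)$, that is,
$\eta_j\gtrsim h^2j^{2/d}$. Now $\Pi_hu$ is the element of $V_h$ closest to $u$,
so \eqref{e:isometry} gives, for small $h$,
\[
  \bbE\|u-v_h\|^2\ge\sum_j\lambda_j^{-2\beta}\|e_j-\Pi_he_j\|^2
  \gtrsim h^4\sum_{j_0\le j\le h^{-d}}j^{-4(\beta-1)/d}
  \gtrsim\varepsilon_\beta(h)^2.
\]

Finally, suppose that \eqref{e:original} held for $\beta=1+d/4$, where
$|\beta-m_\beta|=d/4>0$. Taking $v_h=u_{h,m}^R$ and letting $m\to\infty$ for
fixed $h$ would give $c\,h^2\sqrt{\log(e/h)}\le Ch^2$ for all small $h$, which
is impossible.
\end{proof}

\end{document}
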